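# Locality and Minimax Risk under Anonymous, Stable Interference on One Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions under which the local approach to network interference can be derived rather than assumed, and we determine its statistical cost. The data are one network of $n$ agents. Agents have finitely many types, belong to groups of bounded size, and are linked across groups independently given their types. Expected outcomes are bounded, do not depend on the agents' labels, and have mean-square sensitivity to links at most $K$. We impose no exposure map, no decay of influence with distance, and no sparsity. We prove that expected outcomes lie within mean-squared error $K/(k+1)$ of a linear combination of rooted motif counts with at most $k$ random links. Least squares on these counts consistently estimates agent-level counterfactuals, on average over agents, for policies with overlap and a limited total effect. For Erdős–Rényi networks with Gaussian errors and link probability at most $1/2$, we then study the minimax risk for the agents' expected outcomes. If the mean degree grows faster than every power of $\log n$, this risk is asymptotic to $K\kappa_n/\log n$, where $\kappa_n$ is an explicit function of the density that reduces to the logarithm of Otter's tree constant at lower densities. If the mean degree is fixed and exceeds one, the risk has order $1/\log n$.

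## 1 Introduction

To predict how an agent would fare with different links or different treated neighbors, a researcher must say which parts of the network matter to that agent. Most of the literature does so with an exposure map (Manski 2013; Aronow and Samii 2017). Auerbach, Guo and Tabord-Meehan (2021), henceforth AGT, use the agent's entire rooted network instead. They learn counterfactuals by matching agents whose rooted networks agree near the root.

This local approach rests on two premises. Outcomes must be continuous in the local topology, so that distant agents matter little. And the data must consist of many independent networks. The first premise excludes prices, rankings and other channels that connect everyone. The second excludes a single platform or market. It is natural to ask whether anything can be learned about individual agents without either.

Our first result is that, on a random network, locality follows from two conditions that make no reference to distance. One is *anonymity*: relabeling the agents relabels their outcomes. The other is *stability*: the total squared change in outcomes caused by a link, summed over the random links, is at most $K$ per agent in expectation. Suppose that agents have finitely many types, that groups have bounded size, and that links between groups are independent given types. Then outcomes are approximated, with mean-squared error $K/(k+1)$, by a linear combination of the counts of connected rooted subgraphs with at most $k$ random links. The bound holds for every population size and every link probability up to $1/2$. In sparse networks with singleton groups and a bounded social multiplier, it yields AGT's model, approximately, with a nonrandom structural function.

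Our second result turns this into an estimator. We regress the observed outcomes on the motif counts of the *counterfactual* network. For bounded outcomes, and for policies with overlap and a limited total effect, this estimates agent-level counterfactuals from one network with average mean-squared error $O(\log\log n/\log n)$. The policies may change links as well as treatments.

Our third result shows that a logarithmic rate cannot be avoided, and identifies the constant. Consider an Erdős–Rényi network with link probability $\lambda/n\le 1/2$, with $q$ equally frequent types and Gaussian errors. Let $\mathcal T$ be the generating function of rooted trees with $q$ vertex types. If $\lambda$ grows faster than every power of $\log n$, the minimax risk for the agents' expected outcomes is
$$
(1+o(1))\,\frac{K\kappa_n}{\log n},\qquad\text{where }\ \mathcal T(e^{-\kappa_n})=(\log n)^{-\log\lambda/\log n}.
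$$
Motif regression attains it. Thus, in this model, no method can improve on the local approach in the worst case, even by a constant factor. For fixed $\lambda>1$ we determine the order of the risk, which is $1/\log n$.

Some restriction on interference is necessary (Basse and Airoldi 2018). Existing work on a single network mostly concerns population averages. Leung (2022) assumes that influence decays quickly relative to neighborhood growth. Sävje, Aronow and Hudgens (2021) allow unknown interference and estimate average direct effects. Li and Wager (2022) use random graphs together with a neighborhood exposure map. Loomba and Eckles (2026) transport averages across treatment policies under a prespecified Fourier support. The minimax theories of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) take the interference neighborhoods as known. Awan et al. (2020) and Yuan, Altenburger and Kooti (2021) use motif counts as features, assuming that outcomes depend on a fixed neighborhood. We derive the approximate sufficiency of these features and show that they are optimal.

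Our proofs use ideas from other fields. That symmetry and low influence lead to small subgraphs is the theme of Friedgut (1999). Equivariant polynomials are known to be spanned by subgraph counts (Puny et al. 2023), and Montanari and Wein (2025) reduce low-degree estimators to trees in a Gaussian model. The first result is a short combination of such ideas, and most of our work goes into the third. Its lower bound uses signed subgraph counts (Janson 1994). Large families of these counts, and with them Otter's constant, also appear in graph matching (Mao et al. 2023; Ganassali, Massoulié and Semerjian 2024).

Section 2 introduces motifs. Section 3 states the model and proves locality. Section 4 treats estimation and minimax risk, and Section 5 concludes. The proofs are in the appendix.

## 2 Motifs

### 2.1 Informal description

A local configuration records everything within some distance of an agent. A motif count records one feature of it, such as the number of two-step paths from the agent that end at a treated agent. The number of possible configurations typically grows doubly exponentially in the radius. The number of motifs with $k$ links grows at most like $k^{O(k)}$. This difference is why we regress on motifs rather than match on configurations.

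### 2.2 Formal definition

A network on the agents $[n]$ is a triple $G=(X,B,A)$.

- The type $X_i\in[q]$ records the treatment and covariates of agent $i$.
- $B$ is an undirected graph of *strong ties*. Its components, called *groups*, have at most $s$ agents.
- $A$ is a set of undirected *weak ties*, each joining two different groups.

The integers $q$ and $s$ are fixed. When $s=1$, $G$ is an ordinary graph with typed vertices. We write $G_i^r$ for the isomorphism class of the network induced by the agents within distance $r$ of $i$, rooted at $i$. Isomorphisms preserve the root, the types and the kind of each tie.

Let $S$ be a set of pairs of agents in different groups. The *pattern* of $(i,S)$ is the isomorphism class of the network, rooted at $i$, made of the group of $i$, the groups touched by $S$, and the weak ties $S$. A *motif* is a connected pattern. For a pattern $F$, let $N_F(i)$ count the sets $S\subseteq A$ such that $(i,S)$ has pattern $F$. Define
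$$
V_k(G):=\operatorname{span}\{N_H:\ H\text{ a motif with at most }k\text{ weak ties}\}\subseteq\mathbb R^n .
$$
Let $P_k(G)$ be the orthogonal projection onto $V_k(G)$, and let $\|\cdot\|$ be the Euclidean norm. Each of these counts is a function of $G_i^{r}$ with $r=s(k+1)-1$.

## 3 Econometric model

### 3.1 Main specification

The researcher observes one network $G$ and the outcomes
$$
Y_i=y_i(G)+U_i,\qquad i\in[n].
$$
The unknown *mechanism* $y$ maps each network to a vector of expected outcomes. It may depend on $n$.

**Assumption 3.1.** (i) For every permutation $\pi$ and network $G$, $y_{\pi(i)}(\pi G)=y_i(G)$. (ii) $|y_i(G)|\le1$. (iii) $E[U\mid G]=0$, and the eigenvalues of $\operatorname{Var}(U\mid G)$ are at most $\sigma^2$.

Part (i) is anonymity. It holds in AGT's model, where $y_i$ is a function of the rooted network. It is much weaker than requiring outcomes to depend only on the number of treated neighbors, which sometimes goes by the same name. Part (iii) makes the network exogenous and allows dependent errors.

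**Assumption 3.2.** Given $(X,B)$, weak ties are independent. A pair $e=\{i,j\}$ in different groups is tied with probability $p_e=p(X_i,X_j)\le1/2$.

The function $p$ is unknown and may depend on $n$. The law of $(X,B)$ is unrestricted. The assumption therefore covers any treatment design and any process that forms the groups and the ties within them. With $s=1$ it is a stochastic block model with observed types. With $p=0$ it is a multiple-networks setting with communities of bounded size.

Write $\Delta_e y:=y(G+e)-y(G-e)$ for the effect of the tie $e$ on the whole population.

**Assumption 3.3.** 
$$
\mathcal S(y):=\frac1n\sum_eE\big[p_e(1-p_e)\|\Delta_ey\|^2\big]\le K .
$$

This is stability. It limits how much a link matters in total, but not to whom it matters. Since $\Delta_e y$ does not depend on whether $e$ is present,
$$
\mathcal S(y)\le \frac1nE\sum_{e\in A}\|y(G)-y(G-e)\|^2. \tag{1}
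$$

Anonymity, randomness and stability are all needed. Without anonymity, $y$ could be an arbitrary constant vector. On a fixed network with no symmetries, anonymity does not restrict $y(G)$ at all. Without stability the same problem arises on dense random networks, which typically have no symmetries.

### 3.2 Examples

**Example 3.1** (Local interference). Let $y_i=h(G_i^r)$ with $|h|\le 1$, and let $p\le\lambda/n$ with $\lambda$ fixed. A tie affects only the agents within distance $r$ of its endpoints. Their expected number is bounded, so $K$ is bounded. This covers bounded versions of AGT's spillover and social capital examples.

**Example 3.2** (Social interactions). Let $y=(I-\delta A^*)^{-1}(\beta T+\gamma A^*T)$. Here $T$ is a binary treatment, $A^*$ is the row-normalized adjacency matrix of all ties, $|\delta|<1$, and $|\beta|+|\gamma|\le1-|\delta|$. Then one can take $K=4/(1-|\delta|)^2$ at every density (Appendix A.7).

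**Example 3.3** (Aggregate effects). In Example 3.1, let $y_i=h(G_i^r,\xi)$, where $h$ is Lipschitz in a market-wide price $\xi=(|A|-E|A|)/\sqrt n$. Through the price, each tie moves all $n$ outcomes by $O(n^{-1/2})$, so $K$ is again bounded. The combined influence of distant ties need not decay, and $y_i$ need not be a function of the component of $i$.

### 3.3 Locality

**Theorem 3.1.** *Under Assumptions 3.1–3.3, for all $n\geq 1$ and $k\ge0$,*
$$
\frac1nE\,\|y(G)-P_k(G)y(G)\|^2\le\frac{K}{k+1}.
$$

So all agents' outcomes are approximately given by one common function of their local configurations. The rest of the network enters only through the coefficients of that function, as the price does in Example 3.3. If the social multiplier is bounded in absolute terms, the function can be taken to be nonrandom.

**Corollary 3.1.** *Maintain Assumptions 3.1 and 3.2. Suppose that $s=1$, that $X$ is nonrandom, that $p\le\lambda/n$, and that $\max_eE\|\Delta_ey\|_1^2\le K_1$, with $\lambda$ and $K_1$ fixed. Then for each fixed $k$ there are nonrandom functions $h_n$ such that*
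$$
\limsup_{n\to\infty}\frac1n\sum_iE\big(y_i(G)-h_n(G_i^k)\big)^2\le\frac{\lambda K_1}{2(k+1)} .
$$

This is a mean-square version of AGT's specification and continuity assumption, with an explicit modulus. Here it is a conclusion.

## 4 Applications to causal inference

### 4.1 Parameters of interest

For each focal agent $i$, a policy replaces $G$ by a network $G^{(i)}$ known to the researcher. The policy may be randomized, independently of $U$ given $G$. The parameter of interest is the counterfactual $y_i(G^{(i)})$. The status quo is the case $G^{(i)}=G$, and the policy effect is $y_i(G^{(i)})-y_i(G)$.

**Assumption 4.1.** (i) $P(G^{(i)}=g)\le W\,P(G=g)$ for all $i$ and $g$. (ii) $n^{-1}\sum_iE\|y(G^{(i)})-y(G)\|^2\le\Lambda$.

Part (i) is overlap. Part (ii) limits the total effect of the policy on the population. Without it, the policy could move a price to a level that one network never reveals. The status quo has $W=1$ and $\Lambda=0$.

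**Example 4.1** (Changing links). Redraw the weak ties of $i$, conditional on an event about these ties that has probability at least $1/W$ given $(X,B)$. In a sparse network the event could be "no weak ties." Then Assumption 4.1 holds with $\Lambda=4WK$ (Appendix A.7).

**Example 4.2** (Changing treatments). Suppose that treatments are Bernoulli$(1/2)$, independent of each other and of the covariates and ties. Treating $i$ and $m$ of its neighbors, chosen without regard to treatment status, satisfies part (i) with $W=2^{m+1}$. Part (ii) is then an assumption on the total effect of these treatments.

### 4.2 Estimator

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. The estimator is
$$
\hat y_i:=\operatorname{clip}\Big(\big[P_k(G^{(i)})\,Y\big]_i\Big).
$$
In words, we count motifs for every agent in the counterfactual network, regress the observed outcomes on these counts, and report the fitted value of $i$. The policy changes few outcomes appreciably, so the observed outcomes can stand in for the counterfactual ones. The policy effect is estimated by subtracting the status quo estimate.

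### 4.3 Bound on estimation error

Let $D_k:=E\dim V_k(G)$.

**Theorem 4.1.** *Under Assumptions 3.1–3.3 and 4.1,*
$$
\Big(\frac1n\sum_iE\big(\hat y_i-y_i(G^{(i)})\big)^2\Big)^{1/2}
\le\sqrt{\frac{WK}{k+1}}+\sigma\sqrt{\frac{WD_k}{n}}+\Big(\frac{4W\Lambda D_k}{n}\Big)^{1/4}.
$$
*Moreover, $D_k\le(Ck)^{2k}$ for $k\ge1$, where $C$ depends only on $s$ and $q$.*

The three terms are the approximation error, the noise, and the cost of using status quo outcomes.

**Corollary 4.1.** *Suppose in addition that $K$ and $W$ are bounded and that $\sigma^2,\Lambda\le\sqrt n$. With $k=\lfloor\log n/(5\log\log n)\rfloor$, the average mean-squared error is $O(\log\log n/\log n)$.*

This choice of $k$ requires no knowledge of the mechanism or of the link probabilities.

### 4.4 Minimax risk

We now ask whether another method could do better.

**Assumption 4.2.** $s=1$, and $X$ is nonrandom with $n/q$ agents of each type. Every pair is tied with probability $p=\lambda/n$, where $1\le\lambda\le n/2$. The errors are $N(0,\sigma^2I)$, independent of $G$. The constants $K,\sigma>0$ are fixed.

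Define
$$
R_n:=\inf_{\hat y}\sup_y\frac1nE\|\hat y(G,Y)-y(G)\|^2,
$$
where the supremum is over the mechanisms that satisfy Assumptions 3.1 and 3.3.

Let $\mathcal T(z)=\sum_{v\ge1}t_vz^v$, where $t_v$ counts unlabeled rooted trees with $v$ vertices, each carrying one of $q$ types. It solves $\mathcal T(z)=qz\exp(\sum_{j\ge1}\mathcal T(z^j)/j)$. Its radius of convergence $1/\alpha_q$ satisfies $\mathcal T(1/\alpha_q)=1$ (Otter 1948; the argument in Flajolet and Sedgewick 2009, Section VII.5, applies to every $q$). Here $\alpha_q\ge\alpha_1\approx2.956$, which is Otter's constant. Put $a:=\log\lambda/\log n$ and define $\kappa_n$ by
$$
\mathcal T(e^{-\kappa_n})=(\log n)^{-a}.
$$
Since $z\le\mathcal T(z)\le\alpha_qz$ on $[0,1/\alpha_q]$,
$$
\max\{\log\alpha_q,\ a\log\log n\}\le\kappa_n\le\log\alpha_q+a\log\log n. \tag{2}
$$

**Theorem 4.2.** *Under Assumption 4.2:*

*(i) For every sequence $\lambda$, $R_n\le(1+o(1))K\kappa_n/\log n$. The estimator of Section 4.2 attains this bound with some $k\sim\log n/\kappa_n$.*

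*(ii) If $\log\lambda/\log\log n\to\infty$, then $R_n=(1+o(1))K\kappa_n/\log n$.*

*(iii) If $\lambda>1$ is fixed, then $R_n$ is bounded above and below by positive constants times $1/\log n$.*

Within the range of part (ii), the formula has two limiting forms:
$$
R_n\sim\frac{K\log\alpha_q}{\log n}\ \ \text{ if }\lambda=n^{o(1/\log\log n)},\qquad
R_n\sim\frac{aK\log\log n}{\log n}\ \ \text{ if }\lambda=n^{a}\text{ with }a>0\text{ fixed}.
$$
The intuition is as follows. The data support about $n$ regressors. The network contains about $e^{\kappa_nk}$ distinct motifs with $k$ links, almost all of them trees when it is not too dense. So $k$ can be about $\log n/\kappa_n$, and the approximation error is $K/k$. The lower bound shows that a stable mechanism can put variance $K/k$ on motifs just beyond this size, in a way that is indistinguishable from noise.

**Remark 4.1.** The proof of part (i) uses only that $s=1$ and $p(\cdot,\cdot)\le\lambda/n$. By Theorem 4.1, the bound therefore extends to block models, to dependent errors with bounded $\sigma$, and, multiplied by $W$, to policies with bounded $W$ and $\Lambda$.

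**Remark 4.2.** We do not prove a lower bound when $\lambda\to\infty$ no faster than a power of $\log n$, and we do not find the constant for fixed $\lambda$. The lower bounds concern the status quo.

## 5 Conclusion

On a random network with observed types and bounded groups, anonymous and stable interference is approximately local. One such network is enough to estimate agent-level counterfactuals for policies with overlap and a limited total effect. In the Erdős–Rényi settings of Theorem 4.2(ii) and (iii), the cost of assuming nothing more is a logarithmic rate, and motif regression is optimal. Faster rates must come from further restrictions on the mechanism. Confidence intervals, fast computation of the counts, and links that depend on unobserved types remain to be studied.

## A Proof of claims

Condition on $(X,B)$ and discard the pairs with $p_e=0$. Let $A_e$ indicate $e\in A$. Put $\chi_e=(A_e-p_e)/\sqrt{p_e(1-p_e)}$ and $\chi_S=\prod_{e\in S}\chi_e$. The $\chi_S$ form an orthonormal basis, and every vector-valued $f=\sum_S\hat f(S)\chi_S$ satisfies
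$$
\sum_ep_e(1-p_e)E\|\Delta_ef\|^2=\sum_S|S|\,\|\hat f(S)\|^2 \tag{3}
$$
(O'Donnell 2014, Section 8.4). In particular, the left side bounds the total variance of $f$.

### A.1 Theorem 3.1 and Corollary 3.1

**Lemma A.1.** *For every pattern $F$ with at most $k$ weak ties, connected or not, $N_F\in V_k(G)$.*

*Proof.* We use induction on the number of groups in $F$. If $F$ is connected there is nothing to prove. Otherwise let $H$ be the component of the root and $J$ the rest. Let $n_J$ count the sets $S'\subseteq A$ that, together with the groups they touch, form a copy of $J$. This number does not depend on $i$.

The product $n_JN_H(i)$ counts pairs $(S,S')$. The pairs that share no group, where the group of $i$ is counted with $S$, number $N_F(i)$. For any other pair, $(i,S\cup S')$ has a pattern $F'$ with fewer groups than $F$ and at most $k$ ties. The number of such pairs with a given union depends only on $F'$. Hence $N_F=n_JN_H-\sum_{F'}c_{F'}N_{F'}$, which lies in $V_k(G)$. ∎

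**Proof of Theorem 3.1.** Condition on $(X,B)$, and let $y^{\le k}=\sum_{|S|\le k}\hat y(S)\chi_S$. It has a unique expansion
$$
y_i^{\le k}=\sum_{|S|\le k}c(i,S)\,\mathbb 1\{S\subseteq A\}.
$$
An automorphism $\pi$ of $(X,B)$ preserves the law of $A$, so it commutes with truncation at degree $k$. Anonymity then gives $c(\pi i,\pi S)=c(i,S)$.

If $(i,S)$ and $(i',S')$ have the same pattern, there is an isomorphism between two unions of whole groups that carries one to the other. It extends to an automorphism of $(X,B)$, because the remaining groups have the same isomorphism classes with the same multiplicities. So $c(i,S)$ depends only on the pattern, and $y^{\le k}=\sum_Fc_FN_F$. By Lemma A.1, $y^{\le k}\in V_k(G)$. Therefore
$$
E\big[\|y-P_ky\|^2\mid X,B\big]\le\sum_{|S|>k}\|\hat y(S)\|^2\le\frac1{k+1}\sum_S|S|\,\|\hat y(S)\|^2 .
$$
Apply (3) and average over $(X,B)$. ∎

**Proof of Corollary 3.1.** Assumption 3.3 holds with $K=\lambda K_1/2$. For a configuration $g$, put
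$$
\nu_g=\frac1n\sum_i\mathbb 1\{G_i^k=g\},\qquad \mu_g=\frac1n\sum_iy_i\mathbb 1\{G_i^k=g\},\qquad h_n(g)=\frac{E\mu_g}{E\nu_g},
$$
with $0/0=0$. A tie changes $n\nu_g$ and $n\mu_g$ by at most $\|\Delta_ey\|_1$ plus the number of agents within distance $k$ of its endpoints. This number has a bounded second moment, by comparison with a branching process. So (3) shows that $\nu_g$ and $\mu_g$ have variance $O(1/n)$.

Split $n^{-1}\sum_i(y_i-h_n(G_i^k))^2$ into variation within and between configurations. The first part is at most $n^{-1}\|y-P_ky\|^2$, because vectors in $V_k(G)$ are constant on each configuration. The second is at most $2\sum_g|\mu_g-h_n(g)\nu_g|$. Each summand has expectation $O(n^{-1/2})$ and is at most $2\nu_g$. There are finitely many configurations with at most $b$ agents, and the others have total expected frequency $O(1/b)$. Let $n\to\infty$ and then $b\to\infty$, and apply Theorem 3.1. ∎

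### A.2 Theorem 4.1 and Corollary 4.1

Write $P'=P_k(G^{(i)})$, $y'=y(G^{(i)})$ and $y=y(G)$. Then
$$
|\hat y_i-y_i'|\le|(P'y'-y')_i|+|(P'U)_i|+\min\{2,|(P'(y-y'))_i|\}.
$$
We bound the mean square of each term, averaged over $i$.

For the first term, overlap and Theorem 3.1 give $WK/(k+1)$. Row $i$ of $P'$ has squared norm $P'_{ii}$, and overlap gives $\sum_iEP'_{ii}\le WD_k$. So the second term contributes at most $\sigma^2WD_k/n$. The square of the third term is at most $2\sqrt{P'_{ii}}\,\|y-y'\|$. By Cauchy–Schwarz its average is at most $2\sqrt{W\Lambda D_k/n}$. Minkowski's inequality gives the stated bound.

Let $C_0$ be the number of rooted groups up to isomorphism. A motif can be built from the root's group by adding weak ties one at a time while staying connected. Each of $k$ steps does nothing, joins two of at most $sk$ existing agents, or attaches a new group. So there are at most $C_0(1+s^2k^2+C_0sk)^k\le(Ck)^{2k}$ motifs. For the $k$ in Corollary 4.1 this is at most $n^{2/5}$ when $n$ is large, and the corollary follows. ∎

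### A.3 Theorem 4.2(i)

From now on write $L=\log\log n$, $\kappa=\kappa_n$ and $z=e^{-\kappa}$, so that $\mathcal T(z)=e^{-aL}$. We use two elementary facts. By (2), $\kappa\ge\max\{1,aL\}$, so
$$
a\le\sqrt a\le\kappa/\sqrt L=o(\kappa). \tag{4}
$$
Also $(ek/x)^x\le e^{2\sqrt{kx}}$ for $1\le x\le k$.

Fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)\log n/\kappa\rfloor\le\log n$. We show that $D_k\le n^{1-\epsilon+o(1)}$. The claim then follows from Theorem 4.1 by letting $\epsilon\to0$ slowly.

The *core* of a motif is the untyped, unrooted graph left after repeatedly deleting vertices of degree one. For a tree we take it to be a single vertex. Suppose the core has $w$ vertices and $w-1+x\le k$ edges.

If $x\ge1$, a spanning tree of the core has at most $2x$ leaves, since each leaf meets one of the other $x$ edges. Given $w$, the tree is determined by the at most $4x$ turning points of its depth-first contour, which has at most $2k$ steps. The number of cores with given $(w,x)$ is therefore at most
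$$
\Big(\sum_{j\le4x}\binom{4k}{j}\Big)\binom{k^2}{x}\le k^x(ek/x)^{5x}\le k^xe^{10\sqrt{kx}}. \tag{5}
$$
The last bound also holds for $x=0$.

Put $j=x-a(w-1+x)$. A given core has at most $n^wp^{w-1+x}=n^{1-j}$ copies in $G$ in expectation. Since $k^{x-j}\le e^{aLk}\le n$, the count (5) is at most $k^jn^{11}$. So the probability that $G$ contains some core with $j>14$ is at most $(k+1)^2n^{12}(k/n)^{14}=O(1/n)$. As $\dim V_k\le n$, this event contributes $O(1)$ to $D_k$.

It remains to count motifs with $j\le14$. A motif with $v$ vertices is determined by its core, a typed tree hanging from each core vertex, and the position of the root. There are at most $z^{-v}\mathcal T(z)^w$ choices of the trees. For given $(v,w,x)$, the logarithm of the number of motifs is thus at most
$$
\kappa v-awL+xL+10\sqrt{kx}+\log(k+1).
$$
From $j\le14$ we get $xL-awL\le axL+14L\le\kappa x+14L$. We also get $x\le ak+14$, so $\sqrt{kx}=o(\kappa k)$ by (4). Finally $v+x\le k+1$. The display is therefore at most $(1-\epsilon+o(1))\log n$. There are at most $(k+1)^3$ triples $(v,w,x)$. ∎

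### A.4 A lemma for the lower bounds

An *anonymous feature map* assigns to each agent a vector $u_i(G)\in\mathbb R^J$, each coordinate of which satisfies Assumption 3.1(i). Let $\mathcal S(u)$ be the sum of $\mathcal S$ over the coordinates, and let $\Sigma_{ij}=\langle u_i,u_j\rangle$.

**Lemma A.2.** *Maintain Assumption 4.2. Suppose that $E\operatorname{tr}\Sigma=n$, $E\operatorname{tr}\Sigma^2\le Cn$ and $0<t\le K/\mathcal S(u)$. Then*
$$
\sqrt{R_n/t}\ \ge\ \big(1-2\sqrt{Ct}/\sigma\big)_+^{1/2}-\sqrt{Ct}.
$$

*Proof.* Let $\Phi$ be the matrix with rows $u_i$. The quadratic form $\xi\mapsto\mathcal S(\Phi\xi)$ has trace $\mathcal S(u)$. Rotate the coordinates of $u$ to make it diagonal, which leaves $\Sigma$ unchanged. Then $\mathcal S(\Phi\xi)=\mathcal S(u)$ for every $\xi\in\{-1,1\}^J$.

Draw $\xi$ uniformly, independently of $G$ and $U$. Put $Z=\Phi\xi$ and $y_i=\operatorname{clip}(\sqrt tZ_i)$. Clipping is a contraction, so for every $\xi$ this mechanism satisfies Assumptions 3.1 and 3.3. Also $|y_i-\sqrt tZ_i|\le tZ_i^2/4$ and $E[Z_i^4\mid G]\le3\Sigma_{ii}^2$. Hence $E\|y-\sqrt tZ\|^2\le Ct^2n$.

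Let $\bar\xi=E[\xi\mid G,Y]$ and $\bar Z=\Phi\bar\xi$. Given $G$, the mutual information between $\xi$ and $Y$ is at most $t\operatorname{tr}\Sigma/(2\sigma^2)$, by the Gaussian channel bound. The coordinates of $\xi$ are independent, so by Pinsker's inequality it is at least $E[\|\bar\xi\|^2\mid G]/2$. Thus $E\|\bar\xi\|^2\le tn/\sigma^2$.

Let $\Pi$ project onto the eigenvectors of $\Sigma=\Phi\Phi^\top$ with eigenvalue above $\rho$. By Jensen's inequality,
$$
E\|\Pi\bar Z\|^2\le E\|\Pi Z\|^2=E\operatorname{tr}(\Pi\Sigma)\le Cn/\rho .
$$
Also $\|(I-\Pi)\bar Z\|^2\le\rho\|\bar\xi\|^2$. Choosing $\rho=\sigma\sqrt{C/t}$ gives $E\|\bar Z\|^2\le2n\sqrt{Ct}/\sigma$. Every estimator of $Z$ has total Bayes risk at least $n-E\|\bar Z\|^2$. The triangle inequality transfers this bound to $y$, and the minimax risk is at least the Bayes risk. ∎

### A.5 Theorem 4.2(ii)

Fix $\epsilon\in(0,1/4)$. Constants may depend on $\epsilon$ and $q$, and $n$ is large. We first construct many motifs that are nowhere too dense. We then show that their signed counts behave like independent normal variables, and apply Lemma A.2 to a tensor power of these counts.

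Take $m_0$ so large that the truncation $\mathcal T_0$ of $\mathcal T$ to trees with at most $m_0$ vertices satisfies $\mathcal T_0\ge e^{-\epsilon}\mathcal T$ on $[0,1/\alpha_q]$. This is possible because $\mathcal T_0/\mathcal T$ is decreasing and $\mathcal T(1/\alpha_q)$ is finite.

**Lemma A.3.** *There is a family $\mathcal F$ of $M$ pairwise non-isomorphic rooted graphs, each with an untyped root, $v$ typed non-root vertices and $\ell$ edges, with the following properties.*

*(a) $\log M\ge(1-3\epsilon)\kappa\ell$, $\ \log M/L\to\infty$, and $\log M=o(\log\lambda)$.*

*(b) The root has degree one. The non-root vertices are spanned by a tree of maximum degree at most $m_0+1$.*

*(c) For a set $Q$ of non-root vertices, let $e(Q)$ count the edges inside $Q\cup\{\mathrm{root}\}$. Then $n^{|Q|}p^{e(Q)}\ge\lambda^{\epsilon|Q|}$.*

*Proof.* Put $a'=(1-\epsilon)a$ and $b=a'/(1-a')\le a/\epsilon$. Let $\omega=\min\{L,(\log\lambda/L)^{1/2}\}$, which tends to infinity. Set
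$$
w=\lfloor\log\lambda/(\omega\kappa)\rfloor,\qquad x=\lfloor bw\rfloor .
$$
By (2), $w\to\infty$, $\kappa w/L\to\infty$ and $\kappa w=o(\log\lambda)$.

*Construction.* Start with the path $\mathrm{root},1,2,\dots,w$. For $j=1,\dots,x$, add a *chord* from the *anchor* $\lceil j/b\rceil$ to the vertex $\delta_j$ places after it modulo $w$, where $2\le\delta_j\le w/3$. Chords with the same anchor must have different $\delta_j$. Each anchor has at most $b+1$ chords, and a chord determines its anchor. So the graph is simple, and there are at least $(cw)^x$ possible sets of chords, for a constant $c>0$.

Next make each of $1,\dots,w$ the root of a typed tree with at most $m_0$ vertices. For some total number of vertices $v\in[w,m_0w]$, there are at least $z^{-v}\mathcal T_0(z)^w/(m_0w)$ ways to do so. Fix this $v$. Then $\ell=v+x$ is of order $w$, and (b) holds.

*Density.* Split $Q\cap[w]$ into maximal intervals. An interval of length $h$ not containing $1$ spans $h-1$ path edges and anchors at most $bh+1$ chords. An interval containing $1$ spans $h$ path edges, including the root edge, and anchors at most $bh$ chords. Every other vertex of $Q$ accounts for at most the edge to its parent. So $e(Q)\le(1+b)|Q|=|Q|/(1-a')$. Since $p=n^{a-1}$ and $1-(1-a)/(1-a')\ge\epsilon a$, (c) follows.

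*Counting.* A construction can be recovered from its isomorphism class by specifying which edges are chords and where the path ends. So each class arises at most $v\binom\ell x$ times. The logarithm of the number of classes is at least
$$
\kappa v-\epsilon w-awL+x\log w-O\big(x+\sqrt{\ell x}+L\big).
$$
Since $x=O(a\ell)$, the last term is $o(\kappa\ell)$ by (4).

We also have $x\log w=xL-o(\kappa\ell)$. Indeed, if $a\ge L^{-2}$ then $\log w=L-O(\log L)$, and otherwise $xL=O(\ell/L)$. Finally $x\ge a'(w+x)-1$, so by (2),
$$
xL-awL\ge axL-\epsilon\kappa\ell-L\ge\kappa x-\epsilon\kappa\ell-o(\kappa\ell).
$$
The logarithm is therefore at least $(1-2\epsilon-o(1))\kappa\ell$. Keeping $M=\lceil e^{(1-3\epsilon)\kappa\ell}\rceil$ classes gives (a). ∎

Let $\nu=n/q$. For $H\in\mathcal F$ define the signed count
$$
\phi_H(i)=\big(\nu^v|\operatorname{Aut}H|\big)^{-1/2}\sum_f\ \prod_{e\in H}\chi_{f(e)}.
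$$
The sum is over injective maps $f$ into $[n]$ that preserve types and send the root to $i$. Automorphisms preserve the root and the types. By orthonormality, $E\phi_H(i)^2\ge(1-v/\nu)^v$.

**Lemma A.4.** *Let $R\le\log n$, $H_1,\dots,H_R\in\mathcal F$ and $i_1,\dots,i_R\in\{i,j\}$. Then*
$$
\Big|E\prod_{t=1}^R\phi_{H_t}(i_t)\Big|\le\sum_{\mathcal P}M^{-(R-2|\mathcal P|)},
$$
*where $\mathcal P$ ranges over the partial matchings of $[R]$ in which matched indices have the same graph and the same root.*

*Proof.* Expand the product as a sum over $(f_1,\dots,f_R)$. A term has mean zero unless every edge in the image is covered at least twice, so we keep only such terms.

A *slot* is a pair $(t,u)$ with $u$ a non-root vertex of $H_t$. A *gluing* is the partition of the slots into blocks by their image, with a record of which blocks are sent to $i$ and to $j$. Call a slot *special* if its image is $i$ or $j$, or if its block has at least three slots. Every other slot is *ordinary*. It lies in a block of exactly two slots, since a block of one would leave an edge covered once. Let $\beta$ be the number of special slots.

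*Step 1: the weight of a gluing.* Set $\theta=1/2$ for roots and for slots sent to $i$ or $j$. Set $\theta=1/2-1/m$ for any other slot in a block of size $m$. Thus $\theta=0$ on ordinary slots and $\theta\ge1/6$ on special ones.

Each block not sent to $i$ or $j$ has at most $\nu$ possible images. After multiplying by $\nu^{-Rv/2}$, the number of terms with the given gluing is at most $\prod_{\text{slots}}\nu^{-\theta}$.

For $m\ge2$ we have $|E\chi_e^m|\le p^{1-m/2}$, because $|\chi_e|\le p^{-1/2}$. An edge covered $m$ times thus contributes at most $p^{-(1/2-1/m)}$ for each covering edge $uu'$. Here $1/2-1/m\le\min\{\theta_u,\theta_{u'}\}$, since an endpoint other than $i$ or $j$ carries at least $m$ slots.

Let $Q_t^\tau$ be the set of non-root vertices of $H_t$ with $\theta>\tau$. Apart from the automorphism factors, the gluing contributes at most
$$
\prod_t\exp\Big(-\int_0^{1/2}\log\big(\nu^{|Q_t^\tau|}p^{e(Q_t^\tau)}\big)\,d\tau\Big)\le(\lambda^\epsilon/q)^{-\beta/6},
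$$
by Lemma A.3(c).

*Step 2: the structure of a gluing.* Delete the root and the special vertices from each $H_t$, and call the remaining components *pieces*. Suppose the ordinary slots $(t,u)$ and $(t',u')$ form a block. Every edge at their common image must be covered by both $H_t$ and $H_{t'}$. So the neighbors of $u$ and of $u'$ have the same images.

It follows that the two-slot blocks pair up the pieces by isomorphisms. These isomorphisms preserve types, adjacency to $i$ and $j$, and adjacency to each block of special slots.

If $H_t$ has no special slot, it has a single piece, with $v$ vertices. Its partner $H_{t'}$ then has no special slot either, and $H_t=H_{t'}$ and $i_t=i_{t'}$. These pairs form a matching $\mathcal P$ as in the statement. Each of the other $R'=R-2|\mathcal P|$ graphs has a special slot. So $\beta\ge R'$, and $\beta=0$ if $R'=0$.

*Step 3: the number of gluings.* Fix $\mathcal P$ and $\beta$. The special slots and their blocks can be chosen in at most $(Rv+2)^{2\beta}$ ways. By Lemma A.3(b), the unmatched graphs have at most $(m_0+1)\beta$ pieces. These can be paired in at most $(Rv)^{(m_0+1)\beta}$ ways.

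It remains to choose the isomorphisms. For a piece $\Omega$ of $H_t$, let $\operatorname{aut}(\Omega)$ be the group of automorphisms of $H_t$ that fix every vertex outside $\Omega$. Since $f_t$ is injective, two admissible isomorphisms $\Omega\to\Omega'$ differ by an element of $\operatorname{aut}(\Omega)$, and likewise by an element of $\operatorname{aut}(\Omega')$. So there are at most $(|\operatorname{aut}\Omega|\,|\operatorname{aut}\Omega'|)^{1/2}$ of them. The direct product of these groups over the pieces of $H_t$ embeds in $\operatorname{Aut}H_t$. The total number of choices is thus at most $\prod_t|\operatorname{Aut}H_t|^{1/2}$, which cancels the normalization.

*Step 4: summation.* Put $\zeta=(Rv+2)^{m_0+3}(\lambda^\epsilon/q)^{-1/6}$. Since $Rv=O(\log^2n)$, $L=o(\log\lambda)$ and $\log M=o(\log\lambda)$, we have $2\zeta\le1/M$. The gluings with matching $\mathcal P$ contribute at most $1$ if $R'=0$, and at most $\sum_{\beta\ge R'}\zeta^\beta\le M^{-R'}$ otherwise. ∎

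**Proof of Theorem 4.2(ii).** Let
$$
\Gamma_{ij}=\frac1M\sum_{H\in\mathcal F}\phi_H(i)\phi_H(j),\qquad m=\Big\lceil\frac{(1+\epsilon)\log n}{\log M}\Big\rceil .
$$
Then $m\to\infty$, $m=o(\log n)$ and $m=M^{o(1)}$. Expand $\Gamma_{ij}^{2m}$ as an average over $H_1,\dots,H_{2m}$ and apply Lemma A.4 with $R=4m$.

Suppose first that $i\ne j$. A matching consists of one on the $2m$ factors rooted at $i$ and one on those rooted at $j$. There are at most $(2m)^{4m}$ choices. Drop the constraints and the weights coming from the second matching. If the first has $d\le m$ pairs, it allows $M^{2m-d}$ tuples of graphs, each with weight $M^{-(2m-2d)}$. Hence
$$
E\Gamma_{ij}^{2m}\le(2m)^{4m}M^{-2m}M^m\le1/n .
$$

Now let $i=j$. The $4m$ factors come in $2m$ *twins* that share a graph. The twins and the matching together form cycles and paths. After averaging over the graphs, a cycle through $d$ twins has weight $M^{1-d}$. A path has the further factor $M^{-2}$ from its two unmatched ends. So a twin matched to itself has weight one, and any other component with $d$ twins has weight at most $M^{-d/2}$. At most $(4m)^{3d}$ matchings have exactly $d$ twins in these other components. Hence
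$$
E\Gamma_{ii}^{2m}\le\sum_{d\ge0}\big((4m)^3M^{-1/2}\big)^d\le2 .
$$

Let $\mu=n^{-1}\sum_iE\Gamma_{ii}^m$. By Jensen's inequality, $\mu\ge(1-v/\nu)^{vm}\to1$. Define the anonymous feature map
$$
u_i=\mu^{-1/2}\big(M^{-1/2}(\phi_H(i))_{H\in\mathcal F}\big)^{\otimes m}.
$$
Then $\Sigma_{ij}=\Gamma_{ij}^m/\mu$, so $E\operatorname{tr}\Sigma=n$ and $E\operatorname{tr}\Sigma^2\le4n$. Each coordinate of $u$ is a polynomial of degree at most $m\ell$ in the ties, so $\mathcal S(u)\le m\ell$ by (3).

Lemma A.2 with $t=K/(m\ell)\to0$ gives $R_n\ge(1-o(1))K/(m\ell)$. By Lemma A.3(a),
$$
m\ell\le\frac{1+\epsilon+o(1)}{1-3\epsilon}\cdot\frac{\log n}{\kappa}.
$$
Let $\epsilon\to0$ and combine with part (i). ∎

### A.6 Theorem 4.2(iii)

The upper bound is part (i), since $\kappa_n$ is bounded. For the lower bound we ignore types and use indicators of local configurations as features.

*Step 1: rare trees.* Let $\pi_r(\tau)$ be the probability that a Poisson$(\lambda)$ branching process, truncated at depth $r$, is isomorphic to $\tau$. The numbers of branches of each shape are independent Poisson variables, and $\lambda e^{-\lambda}\le1$. So for $r\ge1$,
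$$
\lambda\pi_r(\tau)\le\prod_{\text{branches }\tau'}\lambda\pi_{r-1}(\tau'). \tag{6}
$$
By induction, $\lambda\pi_h(\tau)\le1$ if $\tau$ has height less than $h$. If $\tau$ has height $h$, then $\pi_h(\tau)\le\vartheta^h$, where $\vartheta<1$ is the largest atom of Poisson$(\lambda)$. This is because each of the $h$ generation sizes, given the past, is a sum of at least one independent Poisson$(\lambda)$ variable.

Fix $h$ with $\lambda\vartheta^h\le1/2$. Iterating (6) gives $\pi_r(\tau)\le2^{-w(\tau)}$, where $w(\tau)$ counts the vertices at depth $r-h$ with descendants at depth $r$.

By the second moment method, generation $r-h$ has at least $\lambda^{r-h}/2$ members with probability bounded away from zero. Each member independently has descendants at depth $r$ with probability at least the survival probability. The total size has mean $O(\lambda^r)$. We can therefore choose $r$, with $\lambda^r$ of order $\log n$, and a set $\mathcal R$ of trees such that $\pi_r(\mathcal R)$ is bounded away from zero, and every $\tau\in\mathcal R$ has $O(\log n)$ vertices and $\pi_r(\tau)\le n^{-3}$.

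Counting embeddings shows that, uniformly over trees $\tau$ with $O(\log n)$ vertices, $P(G_i^r=\tau)=(1+o(1))\pi_r(\tau)$. The same holds at radius $r+1$, and after removing $O(\log n)$ given agents.

*Step 2: the features.* Call $i$ *good* if $G_i^{r+1}$ is a tree whose root has exactly two branches, both in $\mathcal R$. The probability $\gamma$ of this event is bounded away from zero. Let $u_i$ have one coordinate for each good configuration $g$, equal to $\gamma^{-1/2}\mathbb 1\{G_i^{r+1}=g\}$. Then $E\operatorname{tr}\Sigma=n$.

Deleting a tie changes $u_i$ only if the tie lies in $G_i^{r+1}$. The expected number of such ties is $O(\lambda^r)$. By (1), $\mathcal S(u)=O(\log n)$.

*Step 3: collisions.* Let $i$ be good, and let $\mathcal B$ be the set of agents within distance $r+1$ of $i$. We count the agents $j$ with $G_j^{r+1}=G_i^{r+1}$. At most $O(\log n)$ of them lie in $\mathcal B$. For $j\notin\mathcal B$ there are two cases.

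Suppose a branch of $j$ avoids $\mathcal B$. Then some agent $j'$ has a radius-$r$ configuration in $G-\mathcal B-j$ equal to one of two given trees in $\mathcal R$. Given the labeled configuration of $i$, the network $G-\mathcal B$ is Erdős–Rényi. The expected number of such pairs $(j,j')$ is $O(n^2\cdot n^{-3})$.

Suppose both branches meet $\mathcal B$. Then $j$ lies on a cycle of length at most $4r+4$ that passes within distance $r+1$ of $i$. The expected number of agents on such cycles is $\lambda^{O(r)}/n=o(1)$.

Hence $E\operatorname{tr}\Sigma^2=O(n\log n)$. Lemma A.2 with $t=c/\log n$, for a small constant $c>0$, gives $R_n\ge t/4$. ∎

### A.7 Examples 3.2 and 4.1

*Example 3.2.* The parameter restriction gives $|y_i|\le1$. Let $e=\{u,u'\}$, and let $d_i$ denote degrees in $G+e$. Subtracting the two equilibrium equations gives
$$
\Delta_ey=\delta A^*(G+e)\,\Delta_ey+\eta,\qquad \eta=\big(A^*(G+e)-A^*(G-e)\big)\big(\delta y(G-e)+\gamma T\big).
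$$
The vector $\eta$ vanishes outside $\{u,u'\}$, and $|\eta_i|\le2/d_i$ there. The matrix $A^*(G+e)$ is a contraction in the norm $(\sum_id_ix_i^2)^{1/2}$, and $\Delta_ey$ vanishes at isolated agents. So
$$
\|\Delta_ey\|^2\le4(1-|\delta|)^{-2}(1/d_u+1/d_{u'}).
$$
Summed over the ties of any network, $1/d_u+1/d_{u'}$ is at most $n$. Apply (1).

*Example 4.1.* Let $\tilde G^{(i)}$ redraw the weak ties of $i$ without conditioning. The law of $(G,G^{(i)})$ is at most $W$ times that of $(G,\tilde G^{(i)})$, and $\tilde G^{(i)}$ has the law of $G$. This gives overlap. Given $(X,B)$,
$$
E\|y(G)-y(\tilde G^{(i)})\|^2=2\sum_{S\text{ touching }i}\|\hat y(S)\|^2 .
$$
Each $S$ touches at most $2|S|$ agents. Averaging over $i$ and using (3) gives $\Lambda=4WK$. ∎
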